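# A Short Proof of the Probabilistic Lower Bound for Approximation by Ridge Functions

Claude

*Autonomous unpublished manuscript*

Maiorov, Meir and Ratsaby equipped a Besov-type class $\mathcal B^r$ on the $d$-dimensional ball with a uniform measure. They showed that, outside a set of measure at most $\exp(-cn^{d/(d-1)})$, its members lie at distance of order $n^{-r/(d-1)}$ from the sums of $n$ ridge functions. Their lower bound depends on a count of sign patterns that comes from real algebraic geometry. We give a self-contained proof that uses instead Cramer's rule, a count of monomials, and a covering by balls. The proof works for every $n\ge1$ and every prescribed $c>0$, and all its constants are explicit.

## 1. INTRODUCTION

Let $d\ge2$, and let $B^d$ and $S^{d-1}$ be the Euclidean unit ball and sphere of $\mathbb R^d$. We study how well a typical function of smoothness $r$ can be approximated in $L_2=L_2(B^d)$ from the set

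$$M_n=\Big\{\sum_{i=1}^n g_i(a_i\cdot x):\ a_i\in S^{d-1},\ g_i\in L_2([-1,1])\Big\}.$$

The error is $\operatorname{dist}(f,M_n,L_2)=\inf_{h\in M_n}\|f-h\|_{L_2}$. Both the directions $a_i$ and the profiles $g_i$ are free. In particular, $M_n$ contains all sigmoidal networks with one hidden layer of $n$ units.

Maiorov [12] found that the worst-case error on a Sobolev class has order $n^{-r/(d-1)}$. His method was extended to other norms in [6, 13] and to multivariate profiles in [5]. Lower bounds for radial functions appear in [8, 16]. Maiorov, Meir and Ratsaby [14] proved that the worst-case order is also the typical one: it is attained on all of their class $\mathcal B^r$ except a set of exponentially small measure. Related statements for other classes and approximation schemes are in [9, 15].

The only earlier proof of this theorem known to us is the one in [14]. It starts from a bound, imported from [12] and based on Warren's theorem [20], for the number of sign patterns of the Fourier coefficients of elements of $M_n$. It then estimates Hamming neighborhoods of these patterns, shows by a Gaussian comparison that most points of a ball have many large coordinates, and sums over the positions and signs of those coordinates. General covering estimates for polynomial images [21] also depend on bounds for the number of components of real algebraic sets.

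None of these steps is needed here. As in [14], we project $M_n$ onto one dyadic block of polynomials, obtaining a cone $K$. We then count the dimension $D$ of the space spanned by the $k$th powers of linear functionals on $K$, for one large $k$. By Cramer's rule, $D$ unit vectors of $K$ control every linear functional on all unit vectors of $K$, up to the factor $(2D)^{1/k}$. For our choice of $k$ this factor is bounded. The points near $K$ are then covered by $2D+1$ balls whose radius is bounded away from one, and comparing volumes finishes the proof.

Several ingredients are borrowed. The parametrization of $K$, linear in the profiles and polynomial in the directions, is Maiorov's [12]. Applying points of maximal determinant (Fekete points) to powers of a polynomial is a known way to construct norming sets; see Bloom, Bos, Calvi and Levenberg [4]. The closest uses we know are those of Barvinok [3], who approximates convex bodies through tensor powers, and Altschuler and Parrilo [1, Section 4], who combine norming sets on varieties with a union bound. In the same spirit, dimension counts replace nets in [7] and replace algebraic geometry in the counting of zero patterns in [18]. Enclosing a cap in a smaller ball is standard [2]. Lemma 1 is known (cf. [11, 17]), as is the argument for the upper bound (cf. [10, 12, 19]). We prove all of these facts in the form needed, so no result from the references is assumed.

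Thus this paper contributes (i) a proof of the lower bound of [14] that uses neither sign patterns nor real algebraic geometry, and (ii) explicit constants, valid for all $n$, with an arbitrary constant in the exponent of the exceptional measure.

## 2. PRELIMINARIES

All spaces are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$. Let $\mathcal P_s$ be the space of polynomials of total degree at most $s$ in $d$ variables, and let $P_s$ be the orthogonal projector of $L_2$ onto it. For $N\ge0$ put

$$\Phi_N=\mathcal P_{2^{N+1}}\ominus\mathcal P_{2^N},\qquad \Pi_N=P_{2^{N+1}}-P_{2^N}.$$

The spaces $\Phi_N$ are mutually orthogonal, and $\Pi_N$ is the orthogonal projector onto $\Phi_N$. Counting monomials gives

$$\dim\Phi_N=\sum_{j=2^N+1}^{2^{N+1}}\binom{j+d-1}{d-1}\ge\frac{2^{dN}}{(d-1)!}.\tag{1}$$

For $r>0$, the class introduced in [14] is

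$$\mathcal B^r=\Big\{\sum_{N=0}^\infty f_N:\ f_N\in\Phi_N,\ \|f_N\|\le2^{-rN}\Big\}.$$

In [14], $\Phi_N$ is described as the span of the orthonormal polynomials of degrees $2^N+1,\dots,2^{N+1}$ obtained by orthogonalizing homogeneous polynomials degree by degree. This is the space above. (The orthogonalized polynomials cannot all remain homogeneous, as the wording there suggests, since $x_1^2$ is not orthogonal to the constants.)

By a *cone* in $\Phi_N$ we mean a nonempty union of lines through the origin. For a cone $K$ and an integer $k\ge1$, let $D_k(K)$ be the dimension of the space of functions on $K$ spanned by

$$v\mapsto\langle y,v\rangle^k,\qquad y\in\Phi_N.\tag{2}$$

## 3. THE UNIFORM MEASURE

Choose $f_0,f_1,\dots$ independently, with $f_N$ uniformly distributed in the ball of radius $2^{-rN}$ in $\Phi_N$. The series $\sum_N f_N$ converges in $L_2$, and its distribution $\mu$ is the uniform measure on $\mathcal B^r$ of [14].

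Let $U_N$ be the unit ball of $\Phi_N$, and let $\nu_N$ be Lebesgue measure on $\Phi_N$, normalized so that $\nu_N(U_N)=1$. The lower bound uses only the following property of $\mu$: for every Borel set $A\subset U_N$,

$$\mu\{f\in\mathcal B^r:\ 2^{rN}\Pi_Nf\in A\}=\nu_N(A).\tag{3}$$

The distance to a fixed set is a continuous function, so the sets defined by distances below are measurable.

## 4. MAIN RESULTS

Fix $d\ge2$, $r>0$ and an arbitrary $c_1>0$, and write $\alpha(n)=c_1n^{d/(d-1)}$. The next two statements are Theorems 1 and 2 of [14], where the first is asserted for one particular value of $c_1$.

**THEOREM 1.** *There is a constant $c_2>0$, depending only on $r$, $d$ and $c_1$, such that for every $n\ge1$*

$$\mu\big\{f\in\mathcal B^r:\ \operatorname{dist}(f,M_n,L_2)\ge c_2n^{-r/(d-1)}\big\}\ge1-e^{-\alpha(n)}.$$

**THEOREM 2.** *Let $c_3=4^r/(1-2^{-r})$. For every $n\ge1$ and every $f\in\mathcal B^r$,*

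$$\operatorname{dist}(f,M_n,L_2)\le c_3n^{-r/(d-1)}.$$

The two theorems determine the order of the probabilistic width

$$d_{n,\delta}(\mathcal B^r,\mu,M_n)=\inf_{\substack{A\subset\mathcal B^r\\ \mu(A)=1-\delta}}\ \sup_{f\in A}\operatorname{dist}(f,M_n,L_2).$$

**COROLLARY 1.** *If $0\le\delta<1-e^{-\alpha(n)}$, then*

$$c_2n^{-r/(d-1)}\le d_{n,\delta}(\mathcal B^r,\mu,M_n)\le c_3n^{-r/(d-1)}.$$

Sets of measure $1-\delta$ exist, for instance among the sets $\{f:\|f_0\|\le\rho\}$, so Theorem 2 gives the upper estimate. Since $1-\delta>e^{-\alpha(n)}$, every set of measure $1-\delta$ meets the set in Theorem 1, which gives the lower estimate.

Integrating the bounds of the two theorems, and using $\alpha(n)\ge c_1$, gives the average error.

**COROLLARY 2.** *For $0<p<\infty$,*

$$(1-e^{-c_1})^{1/p}\,c_2n^{-r/(d-1)}\le\Big(\int_{\mathcal B^r}\operatorname{dist}(f,M_n,L_2)^p\,\mu(df)\Big)^{1/p}\le c_3n^{-r/(d-1)}.$$

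We prepare the proof of Theorem 1 with three lemmas. The first says that a ridge function remains a ridge function after projection onto $\mathcal P_s$.

**LEMMA 1.** *Let $h(x)=g(a\cdot x)$ with $a\in S^{d-1}$ and $g\in L_2([-1,1])$. Then $P_sh$ is a polynomial of degree at most $s$ in $a\cdot x$.*

*Proof.* After a rotation we may write $x=(t,z)$ with $t=a\cdot x$ and $z\in\mathbb R^{d-1}$. Let $E$ be the operator that averages a function over each section $t=\mathrm{const}$ of $B^d$. It is the orthogonal projector of $L_2$ onto the functions of $t$ alone.

Each section is a ball of radius $\sqrt{1-t^2}$. Hence $E(t^jz^\beta)$ vanishes when $|\beta|$ is odd, and is a constant multiple of $t^j(1-t^2)^{|\beta|/2}$ when $|\beta|$ is even. Thus $E\mathcal P_s\subset\mathcal P_s$, that is, $EP_s=P_sEP_s$. Taking adjoints shows that $P_sE=EP_s$. Therefore $P_sh=P_sEh=EP_sh$ is an element of $\mathcal P_s$ that depends only on $t$. ∎

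The projection $\Pi_NM_n$ is a cone, because it is closed under scalar multiplication and contains $\Pi_N\big(x_1^{2^{N+1}}\big)\ne0$. From now on put

$$C=2^{d^2+d+2}.$$

**LEMMA 2.** *Let $s=2^N$, $1\le n\le s^{d-1}$ and $k=ns$. Then $D_k(\Pi_NM_n)\le C^k/4$.*

*Proof.* We have $\Pi_N=\Pi_NP_{2s}$, and $\Pi_N$ annihilates $\mathcal P_s$. By Lemma 1, the cone $\Pi_NM_n$ therefore consists of the elements

$$v(a,b)=\sum_{i=1}^n\sum_{j=s+1}^{2s}b_{ij}\,\Pi_N\big[(a_i\cdot x)^j\big],\qquad a\in(S^{d-1})^n,\quad b\in\mathbb R^k.$$

For $y\in\Phi_N$,

$$\langle y,v(a,b)\rangle=\sum_{i=1}^n\sum_{j=s+1}^{2s}b_{ij}\int_{B^d}y(x)(a_i\cdot x)^j\,dx.$$

The $k$th power of this expression is a polynomial in $(a,b)$. It is homogeneous of degree $k$ in the $k$ coordinates of $b$, and has degree at most $2sk$ in each of the $nd$ coordinates of $a$. A function on the cone is determined by its composition with $v(a,b)$, so counting monomials gives

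$$D_k(\Pi_NM_n)\le\binom{2k-1}{k}(2sk+1)^{nd}.$$

The binomial coefficient is at most $4^{k-1}$. Since $k\le s^d$ and $2s\le2^s$, we also have

$$2sk+1\le(2s)^{d+1}\le2^{s(d+1)}.$$

Hence $D_k(\Pi_NM_n)\le4^{k-1}2^{d(d+1)k}=C^k/4$. ∎

The last lemma turns this dimension bound into a volume bound.

**LEMMA 3.** *Let $m=\dim\Phi_N$, and let $K\subset\Phi_N$ be a cone with $D_k(K)\le C^k/4$ for some integer $k\ge1$. Then*

$$\nu_N\{y\in U_N:\ \operatorname{dist}(y,K,L_2)<1/2\}\le C^ke^{-m/(8C^2)}.$$

*Proof.* Put $D=D_k(K)\ge1$, and let $X$ be the set of unit vectors in $K$. Take a basis $\varphi_1,\dots,\varphi_D$ of the span of the functions (2). These functions are bounded on $X$, and by homogeneity they are linearly independent on $X$. Thus the vectors

$$\varphi(v)=(\varphi_1(v),\dots,\varphi_D(v)),\qquad v\in X,$$

form a bounded set that spans $\mathbb R^D$.

Choose $v_1,\dots,v_D\in X$ so that $|\det(\varphi(v_1),\dots,\varphi(v_D))|$ is at least half of its supremum over $X^D$, which is finite and positive. By Cramer's rule, for each $v\in X$ we can write

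$$\varphi(v)=\sum_{j=1}^D\lambda_j\varphi(v_j),\qquad|\lambda_j|\le2.$$

Each function (2) is a linear combination of the $\varphi_i$, so $\langle y,v\rangle^k=\sum_j\lambda_j\langle y,v_j\rangle^k$ for every $y$. Taking absolute values and $k$th roots, and using $2D\le C^k$, we obtain

$$|\langle y,v\rangle|\le C\max_{1\le j\le D}|\langle y,v_j\rangle|\qquad(y\in\Phi_N,\ v\in X).\tag{4}$$

Put $\tau=1/(2C)$. Suppose that $\|y\|\le1$ and $\operatorname{dist}(y,K,L_2)<1/2$. Then some line of $K$ passes at distance less than $1/2$ from $y$, so

$$\|y\|^2-\langle y,v\rangle^2<1/4\quad\text{for some }v\in X.$$

If $|\langle y,v\rangle|\le1/2$, then $\|y\|^2<1/2<1-\tau^2$. Otherwise, (4) gives a vector $w\in\{\pm v_1,\dots,\pm v_D\}$ with $\langle y,w\rangle\ge\tau$, and then

$$\|y-\tau w\|^2\le1-2\tau^2+\tau^2=1-\tau^2.$$

The set in the lemma is therefore covered by the balls of radius $\sqrt{1-\tau^2}$ centered at $0,\pm\tau v_1,\dots,\pm\tau v_D$. There are at most $2D+1\le C^k$ of these balls, and each has measure $(1-\tau^2)^{m/2}\le e^{-m/(8C^2)}$. ∎

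### 4.1. Proof of Theorem 1

It remains to choose a block whose dimension $m$ is a large multiple of $k$. Set

$$L=8C^2(d-1)!\,(c_1+\ln C).$$

Since $L>1$, there is an integer $N\ge0$ such that $s=2^N$ satisfies

$$(Ln)^{1/(d-1)}\le s<2(Ln)^{1/(d-1)}.\tag{5}$$

Let $k=ns$, $m=\dim\Phi_N$ and $K=\Pi_NM_n$. By (5), we have $n\le s^{d-1}$ and $k\ge n^{d/(d-1)}$. By (1) and (5),

$$m\ge\frac{s^d}{(d-1)!}\ge\frac{Lk}{(d-1)!}=8C^2(c_1+\ln C)\,k.$$

Lemmas 2 and 3 now give

$$\nu_N\{y\in U_N:\ \operatorname{dist}(y,K,L_2)<1/2\}\le C^ke^{-(c_1+\ln C)k}=e^{-c_1k}\le e^{-\alpha(n)}.\tag{6}$$

Since $\Pi_N$ does not increase distances and $K$ is a cone,

$$\operatorname{dist}(f,M_n,L_2)\ge\operatorname{dist}(\Pi_Nf,K,L_2)=s^{-r}\operatorname{dist}(s^r\Pi_Nf,K,L_2).$$

By (3) and (6), the right-hand side is at least $s^{-r}/2$ on a set of $\mu$-measure at least $1-e^{-\alpha(n)}$. In view of (5), the theorem holds with

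$$c_2=2^{-r-1}L^{-r/(d-1)}.$$

∎

### 4.2. Proof of Theorem 2

Let $q=\lfloor n^{1/(d-1)}\rfloor\ge1$. We first show that $\mathcal P_{q-1}\subset M_n$. Consider the $q^{d-1}\le n$ vectors

$$w=(1,z_2,\dots,z_d),\qquad z_2,\dots,z_d\in\{1,\dots,q\}.$$

Fix $0\le j<q$. Suppose that a linear functional $\ell$ on the homogeneous polynomials of degree $j$ annihilates $(w\cdot x)^j$ for all these $w$. The polynomial

$$\ell\big((x_1+z_2x_2+\dots+z_dx_d)^j\big)=\sum_{|\beta|=j}\frac{j!}{\beta!}\,\ell(x^\beta)\,z_2^{\beta_2}\cdots z_d^{\beta_d}$$

has degree less than $q$ in each $z_i$ and vanishes on $\{1,\dots,q\}^{d-1}$. It is therefore zero, and so $\ell=0$. Hence the powers $(w\cdot x)^j$ with $0\le j<q$ span $\mathcal P_{q-1}$. Collecting the terms with the same $w$ into one ridge function proves the inclusion.

Let $N\ge0$ be the least integer with $2^{N+1}\ge q$. For $f=\sum_jf_j\in\mathcal B^r$, the sum $\sum_{j<N}f_j$, which is zero if $N=0$, belongs to $\mathcal P_{q-1}\subset M_n$. Since $2^N\ge q/2\ge n^{1/(d-1)}/4$,

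$$\operatorname{dist}(f,M_n,L_2)\le\sum_{j\ge N}\|f_j\|\le\frac{2^{-rN}}{1-2^{-r}}\le\frac{4^r}{1-2^{-r}}\,n^{-r/(d-1)}.$$

∎
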